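# When Types Determine the Speed of Learning: A Size-Free Representative Agent Theorem for Cohesive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated averaging of beliefs on a random network whose undirected links form independently, with probabilities that depend on the agents' types. We show that, with high probability, beliefs stay close in mean square to those of a society with one representative agent per type. This holds at all dates at once and for all initial beliefs in $[0,1]$, even beliefs chosen after the network is drawn. The expected network must not be nearly bipartite, and it must be sufficiently *cohesive*, a strengthening of having small effective resistances. The required level of cohesion does not depend on the number of agents, the number of types, or the spectral gap, so expected degrees can stay bounded. In the homophilous equal-sized islands model with link probabilities at most $1/2$, the approximation is asymptotically exact if and only if the expected numbers of links leaving an agent and leaving an island both diverge, however slowly. The main tool is a Chernoff bound for effective conductance in cohesive networks that involves no factor of $\log n$.

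Keywords: networks, learning, homophily, consensus time, random graphs, effective resistance

JEL Classification Numbers: D83, D85

## 1 Introduction

Can we predict how fast a society learns from the rates at which its groups link to one another? Can we still do so when the society is huge, each person has only a few friends, and the groups are many and sharply segregated?

Golub and Jackson (2008, 2012) answered the first question for agents who repeatedly average their neighbors' beliefs. Their representative agent theorem says that the second eigenvalue of a multi-type random network is close to that of a matrix with one row per type. They concluded that, above a density threshold, homophily governs the speed of averaging and density does not. They also asked which other global features of a network can be recovered from type-level data.

Their theorem leaves the second question open for two reasons. It requires degrees of order $\log^2 n$, so friendships must multiply as society grows. And its error is additive, whereas consensus time depends on the reciprocal of the spectral gap. The theorem therefore loses its force when homophily is very strong or types are spread through a large space, which are the cases in which learning is slow.

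Later work eases one difficulty or the other. Oliveira (2009) and Chung and Radcliffe (2011) lower the degree requirement to order $\log n$. Guédon and Vershynin (2016) and Le, Levina, and Vershynin (2017) allow bounded degrees, using a weaker norm or a regularized network, but their errors remain additive. The sampling method of Spielman and Srivastava (2011) gives multiplicative errors, but needs effective conductances of order $\log n$. Mean-field results for opinions typically rely on stubborn agents or outside signals, and on growing degrees (Xing and Johansson, 2023; Andreou and Olvera-Cravioto, 2024).

We remove both difficulties at once, for any fixed accuracy. Our hypothesis, which we call cohesion, says that it is costly in the expected network to sustain many distinct opinions. Suppose that cohesion exceeds a constant and that the expected network is not nearly bipartite. Then representative agents predict the whole path of beliefs in mean square, from every starting point (Theorem 1). The hypothesis covers networks with a spectral gap, islands joined by a bounded number of links each, and spatial models in three or more dimensions.

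| Approach | Requirement | Covers arbitrarily slow learning? |
|---|---|---|
| Golub and Jackson | degree $\gg\log^2 n$ | no |
| Oliveira; Chung and Radcliffe | degree $\gg\log n$ | no |
| Weaker norms or regularization | degree $\gg1$ | no |
| Spielman and Srivastava | conductance $\gg\log n$ | yes |
| Theorem 1 | cohesion $\gg1$ | yes |

*Table 1: Approximating a random network by its expectation. The logarithmic results control individual eigenvalues, which is in general impossible at bounded degree.*

At bounded degree the problem is one of percolation. The network has isolated agents, dangling chains and nearly closed cuts, and their effects might accumulate over a long horizon. On lattices, homogenization theory shows that they do not (see Armstrong and Dario, 2018), but it relies on Euclidean geometry. On general graphs, there are broad conditions for a large component to exist (Duminil-Copin et al., 2020; Easo, Severo, and Tassion, 2025; Hartarsky, Severo, and Teixeira, 2026) and for isoperimetric inequalities to survive up to constants (Pete, 2008). We need more: the realized network must conduct almost exactly as well as the expected one, except with exponentially small probability. Theorem 2 proves this for cohesive networks.

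### Conceptual Outline

Section 2 sets out the model and defines cohesion. Section 3 states the results on learning. Section 4 states the technical result behind them, which concerns a coordination game, and explains its proof. The game connects the two layers: its value is an effective conductance, and its equilibrium is a discounted average of the beliefs produced by repeated updating. All proofs are in the appendix.

## 2 The Model: Networks and Processes

### 2.1 Multi-Type Random Networks

There are $n\ge2$ agents. Let $\mathbf P$ be a symmetric $n$-by-$n$ matrix with entries in $[0,1]$, called the *expected network*. The *realized network* $\mathbf A$ is symmetric, and its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $P_{ij}$. In a multi-type network, $P_{ij}$ depends only on the types of $i$ and $j$. We allow any number of types, up to one per agent.

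For a symmetric nonnegative matrix $\mathbf X$, let
$$d_i(\mathbf X)=\sum_jX_{ij},\qquad D(\mathbf X)=\sum_id_i(\mathbf X),\qquad s_i(\mathbf X)=d_i(\mathbf X)/D(\mathbf X).$$

In the *islands model* there are $m\ge2$ types of equal size, with link probability $p_s$ within a type and $p_d$ across types, where $0<p_d<p_s$. We write $d$ for an agent's expected degree and $d_{\rm out}$ for the expected total number of links leaving an island.

### 2.2 Repeated Updating and Consensus Time

Let $T_{ij}(\mathbf X)=X_{ij}/d_i(\mathbf X)$, with the convention that an agent of degree zero keeps her belief. As in DeGroot (1974), initial beliefs $b\in[0,1]^n$ become $\mathbf T(\mathbf A)^tb$ at date $t$.

The *representative agent prediction* is $\mathbf T(\mathbf P)^tb$. For $t\ge1$ it is constant on types, and it equals $\mathbf Q^t$ applied to the type averages of $b$. Here $Q_{k\ell}$ is the share of a type $k$ agent's expected links that go to type $\ell$.

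Write $\|v\|_s^2=\sum_is_iv_i^2$, and let $\|\cdot\|$ denote $\|\cdot\|_{s(\mathbf P)}$. The worst error of the prediction is
$$\Delta(\mathbf A,\mathbf P)=\sup_{t\ge0}\ \sup_{b\in[0,1]^n}\big\|\mathbf T(\mathbf A)^tb-\mathbf T(\mathbf P)^tb\big\|.$$

**Definition 1.** The *consensus time* of $\mathbf X$ is
$$\operatorname{CT}(\varepsilon;\mathbf X)=\sup_{b\in[0,1]^n}\min\Big\{t:\big\|\mathbf T(\mathbf X)^tb-\bar b\,\mathbf 1\big\|^2_{s(\mathbf X)}<\varepsilon\Big\},\qquad \bar b=\sum_is_i(\mathbf X)b_i .$$

For connected aperiodic networks this is Golub and Jackson's definition. For disconnected ones it still measures the distance from a society-wide consensus.

### 2.3 A Coordination Game

The miscoordination cost of an action profile $f\in\mathbb R^n$ is
$$\mathcal E_{\mathbf X}(f)=\sum_{i<j}X_{ij}(f_i-f_j)^2 .$$
The *effective resistance* $R_{\mathbf X}(i,j)$ is the supremum of $(f_i-f_j)^2$ over profiles with $\mathcal E_{\mathbf X}(f)\le1$. Its reciprocal is the *effective conductance*.

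Suppose that agent $i$ has an ideal point $b_i\in[0,1]$ and an attachment $a_i\ge0$ to it, and pays $a_i(f_i-b_i)^2+\sum_jX_{ij}(f_i-f_j)^2$. This is the game behind the model of Friedkin and Johnsen (1990). Its equilibria $f^{\mathbf X}$ are the minimizers in
$$\Phi(\mathbf X)=\min_f\Big\{\mathcal E_{\mathbf X}(f)+\sum_ia_i(f_i-b_i)^2\Big\}.$$
If only $i$ and $j$ are attached, each with weight $a$, and their ideal points are $0$ and $1$, then $\Phi(\mathbf X)=1/(R_{\mathbf X}(i,j)+2/a)$. So effective conductance is a limiting case of $\Phi$.

### 2.4 Cohesion

**Definition 2.** Let $\kappa>0$ and $0<\beta\le1$. A weighted network $\mathbf X$ is *$(\kappa,\beta)$-cohesive* if, for every $k\ge1$,
$$\mathcal E_{\mathbf X}(f)\ge\kappa\,k^{2+\beta}$$
whenever some $k+1$ agents take actions that are pairwise at least $1$ apart.

The case $k=1$ says that all effective resistances are at most $1/\kappa$. In particular, every cut has weight at least $\kappa$. That case alone gives the bound $\kappa k^2$, so the only additional demand is the factor $k^\beta$, where $\beta$ may be any fixed positive exponent.

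**Proposition 1.** *The following expected networks are $(\kappa,1/3)$-cohesive.*

1. *Any $\mathbf P$ for which the second largest eigenvalue of $\mathbf T(\mathbf P)$ is at most $1-\gamma<1$, with $\kappa=\gamma\min_id_i(\mathbf P)/12$.*
2. *The islands model, with $\kappa=c\min\{d,d_{\rm out}\}$ for an absolute constant $c>0$.*
3. *The spatial model in which agents occupy the torus $(\mathbb Z/L\mathbb Z)^q$, $q\ge3$, and link with probability $p$ when their sup-distance is at most an integer $r$, $1\le r<L/2$. Here $\kappa=c_qd$, where $d=p(2r+1)^q$ is the expected degree and $c_q>0$ depends only on $q$.*

*In cases 2 and 3, all eigenvalues of $\mathbf T(\mathbf P)$ are at least $-1/2$.*

## 3 The Speed of Learning

### 3.1 A Representative Agent Theorem

**Theorem 1.** *For every $\beta\in(0,1]$ and $\varepsilon>0$ there is a $\kappa=\kappa(\beta,\varepsilon)$ with the following property. If $\mathbf P$ is $(\kappa,\beta)$-cohesive and $\mathbf T(\mathbf P)$ has no eigenvalue below $-1+\beta$, then*
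$$\mathbb P\big(\Delta(\mathbf A,\mathbf P)\le\varepsilon\big)\ge1-\varepsilon .$$

Both suprema in $\Delta$ are inside the probability. Thus an adversary who sees the realized network cannot find initial beliefs, or a date, at which the prediction fails. The eigenvalue condition excludes nearly bipartite societies, in which beliefs oscillate.

**Corollary 1.** *Fix $\beta\in(0,1]$ and $\eta>0$. Under the hypotheses of Theorem 1, with $\kappa$ large enough in terms of $\beta$ and $\eta$, with probability at least $1-\eta$,*
$$\operatorname{CT}(\varepsilon+\eta;\mathbf P)\le\operatorname{CT}(\varepsilon;\mathbf A)\le\operatorname{CT}(\varepsilon-\eta;\mathbf P)\qquad\text{for all }\varepsilon>\eta .$$

### 3.2 The Islands Model

For islands, the condition we obtain is also necessary. Let
$$\lambda_2=\frac{p_s-p_d}{p_s+(m-1)p_d},\qquad v_m=\frac{\lfloor m^2/4\rfloor}{m^2}\in\Big[\frac29,\frac14\Big].$$
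The first quantity is Golub and Jackson's measure of homophily.

**Corollary 2.** *Along any sequence of islands models with $p_s\le1/2$,*
$$\Delta(\mathbf A,\mathbf P)\xrightarrow{p}0\quad\text{if and only if}\quad\min\{d,d_{\rm out}\}\to\infty .$$
*In that case, for fixed $\varepsilon\in(0,2/9)$ and $\eta>0$, with probability tending to one,*
$$(1-\eta)\frac{\log(v_m/\varepsilon)}{2\log(1/\lambda_2)}\le\operatorname{CT}(\varepsilon;\mathbf A)\le(1+\eta)\frac{\log(v_m/\varepsilon)}{2\log(1/\lambda_2)}+1 .$$

There is no further restriction on the number of islands, or on how fast $\lambda_2$ approaches $1$.

### 3.3 Discussion

Scaling up all link probabilities leaves $\mathbf T(\mathbf P)$ unchanged. So in a sufficiently cohesive society, extra density has almost no effect on the path of beliefs. The threshold above which density stops mattering is a constant, independent of population size.

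The second eigenvalue of the realized network cannot deliver this conclusion. A large sparse network typically has small components, so its second eigenvalue is $1$ whatever the homophily. The same components explain why we fix the accuracy and measure errors in mean square: a small share of agents never joins the consensus.

Some global hypothesis is needed. Place the agents on a circle and link those within distance $r$ with probability $1/2$. For large $r$, every agent and every group has many expected outside links. But for fixed $r$ and large $n$, the circle breaks into short arcs with no links between them. The indicator of a union of arcs containing about half of society is then never updated, although the prediction converges to a constant.

## 4 Relating the Realized Network to the Expected One

Our main technical result says that $\Phi(\mathbf A)$ concentrates around $\Phi(\mathbf P)$ as if it were a sum of independent bounded terms.

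**Theorem 2.** *For each $\beta\in(0,1]$ there is a constant $C_\beta$ with the following property. Let $0<\varepsilon\le1/2$ and $\kappa\ge C_\beta\,\varepsilon^{-1}\log(1/\varepsilon)$. Let $\mathbf P$ be $(\kappa,\beta)$-cohesive, and fix ideal points $b\in[0,1]^n$ and attachments with $\sum_ia_i\ge\kappa$. Then for every $u\ge\Phi(\mathbf P)$, with probability at least $1-2e^{-\varepsilon^2u/60}$,*
$$|\Phi(\mathbf A)-\Phi(\mathbf P)|\le\varepsilon u\qquad\text{and}\qquad\sum_ia_i\big(f_i^{\mathbf A}-f_i^{\mathbf P}\big)^2\le2\varepsilon u .$$

The upper bound on $\Phi(\mathbf A)$ is easy, since the agents could always play $f^{\mathbf P}$. The difficulty is the lower bound. They might do much better by placing their disagreements where links happen to be missing.

To rule this out, we superimpose on a random network a deterministic copy of the expected network with weight $\lambda$. We then lower $\lambda$ to zero and compensate by adding random links. Trading one parameter for another in this way goes back to Aizenman and Grimmett (1991), and Duminil-Copin et al. (2020) use it to remove an auxiliary field scale by scale. Here the obvious exchange rate is of order $1/\lambda$, which is not integrable.

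We improve the rate to $\lambda^{-1+\beta/6}$. A determinant identity expresses the cost carried by the deterministic copy as a sum over cycles through the random network's components. Adding such a cycle creates a set of links in series. If the cuts between these links have small expected weight, their contribution is comparable to the value of a single link. If the cuts have large expected weight, then it is very unlikely that they are so nearly empty.

The last step requires counting cuts. Following an idea of Easo, Severo, and Tassion (2025), we do this by finding a measure of bounded total mass that gives each relevant cut substantial weight. Their construction uses random walks. Ours uses spanning forests and allows arbitrarily small link probabilities.

Theorem 2 concerns one vector $b$ at a time. To obtain Theorem 1, we first reveal a small fraction of the links. These confine all low-cost profiles to a set small enough for a union bound over the remaining links.

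## 5 Concluding Remarks

In a sufficiently cohesive society, type-level linking rates determine the equilibria of the coordination game and, away from the bipartite case, the path of beliefs and the consensus time. The accuracy does not deteriorate as society grows.

We have not optimized the constants, and the threshold in Theorem 1 is too large for direct use on small data sets. Our proof needs $\beta>0$, although only in Lemma 1. It does not cover two-dimensional spatial models of bounded degree, whose resistances grow like $\log n$. Those models, and directed or dependent links, are natural next cases.

## 6 Appendix: Proofs

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 6.1 Background on Electrical Networks and Poisson Links

For a weighted graph $H$ and a nonempty proper vertex set $S$, let $H[S]$ be the induced graph and $\partial S$ the set of edges leaving $S$. Let $\tau(H)$ be the sum, over spanning trees, of the product of their edge weights. We use three classical facts (see Lyons and Peres, 2016).

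* Resistances do not increase when weights are raised or vertices are identified.
* $\tau(H)$ is the determinant of the Laplacian with one row and column removed, and it is affine in each weight. Contracting an edge $yy'$ multiplies $\tau$ by $R_H(y,y')$. Adding unit weight to that edge multiplies $\tau$ by $1+R_H(y,y')$.
* With the rows and columns of both $y$ and $y'$ removed, the determinant is
$$\tau(H)R_H(y,y')=\sum_{S\ni y,\ S\not\ni y'}\tau(H[S])\,\tau(H[S^c]).$$

Define
$$\sigma_H(S)=\frac{\tau(H[S])\,\tau(H[S^c])}{\tau(H)} .$$
If all resistances in $H$ are at most $\delta$, the third fact gives, for every edge $e$,
$$\sum_{S:\ e\in\partial S}\sigma_H(S)\le2\delta. \tag{1}$$

Given edge weights $w$ and $z>0$, a *Poisson network of intensity $zw$* is a multigraph $G$ with independent Poisson$(zw_e)$ numbers of unit-weight *links* on the edges $e$. Parallel links are treated as distinct. We use the Mecke and differentiation formulas (Last and Penrose, 2017). For bounded $\varphi$,
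$$\mathbb E\sum_{\gamma\subset G}\varphi(G-\gamma,\gamma)=\sum_\gamma\Big(\prod_{e\in\gamma}zw_e\Big)\mathbb E\,\varphi(G,\gamma),\qquad
\frac{d}{dz}\mathbb E\,\varphi(G)=\sum_ew_e\,\mathbb E[\varphi(G+e)-\varphi(G)].$$
In the first formula, the left sum is over sets of links on distinct edges, and the right sum is over sets of edges.

Finally, let $X$ be an independent Poisson network of intensity $zw$ restricted to a fixed edge set $B$. Then for $\varphi\ge0$,
$$\mathbb E\,\varphi(G+X,\ G\cap B)=e^{-zw(B)}\ \mathbb E\sum_{K\subset G\cap B}\varphi(G,K). \tag{2}$$
Indeed, at a configuration with $j$ links on $B$, the law of $G+X$ has density $e^{-zw(B)}2^j$ relative to that of $G$. Each subset of those $j$ links is equally likely to be the part that came from $G$.

### 6.2 Two Lemmas on Cohesive Networks

In Sections 6.2–6.4, $w$ is a $(1/\delta,\beta)$-cohesive weighted graph with $\delta\le1/64$. Its resistances are at most $\delta$, and its cuts have weight at least $1/\delta$.

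**Lemma 1.** *If $y$ and $y'$ are connected in a multigraph $G$ and $0<\lambda\le1$, then*
$$R_{G+\lambda w}(y,y')\le\rho:=4\lambda^{-1+\beta/3}.$$

**Proof of Lemma 1:** Let $h(y)=0$, $h(y')=1$, and $v=\mathcal E_G(h)^{1/2}>0$. We must show that $v^2+\lambda\mathcal E_w(h)\ge1/\rho$. This is clear if $v\ge1/2$.

Otherwise let $k=\lfloor1/(2v)\rfloor\ge1/(4v)$. Along a path of $G$ from $y$ to $y'$, the function $h$ moves in steps of at most $v$. It therefore takes a value in each interval $[2jv,(2j+1)v]$ for $0\le j\le k$. Cohesion gives $\mathcal E_w(h)\ge64v^2k^{2+\beta}\ge v^{-\beta}$, and
$$v^2+\lambda v^{-\beta}\ge\lambda^{2/(2+\beta)}\ge\lambda^{1-\beta/3}.\qquad\blacksquare$$

Call $S$ *solid* in $H$ if every cut of $H[S]$ and every cut of $H[S^c]$ has weight at least $1$.

**Lemma 2.** *Suppose that $H\ge w$, that $S$ is solid in $H$, and that on $\partial S$ the weights of $H$ are at most $2w$ plus two unit links. Then*
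$$\sigma_H(S)\ge\exp\big(-C\sqrt\delta\,w(\partial S)\big).$$

**Proof of Lemma 2:** Let $Y$ be $S$ or $S^c$, and fix a root in $Y$. For $y\in Y$, let $\mu(y)$ be the $w$-weight from $y$ to $Y^c$. Let $L_Y$ be the Laplacian of $H[Y]$ and $M_Y$ the diagonal matrix of $\mu$, both with the root's row and column removed. We claim that
$$(L_Y+uM_Y)^{-1}_{yy}\le C(\delta/u)^{2/3}\qquad\text{for }0<u\le4. \tag{3}$$

Let $f$ be a function on $Y$ that vanishes at the root and has $f(y)=1$. Put $v=\mathcal E_{H[Y]}(f)^{1/2}>0$. The claim amounts to
$$v^2+u\sum\mu f^2\ge c(u/\delta)^{2/3}.$$
Any function $\phi$ on $Y$ that takes the value $1$ satisfies
$$\mathcal E_{H[Y]}(\phi)+\sum\mu\phi^2\ge1/\delta, \tag{4}$$
as we see by extending it by zero and using the resistance bound for $w$. Taking $\phi=f$ proves the claim when $u\ge\delta$. It is also clear when $u<\delta$ and $v\ge1/20$.

So suppose that $v<1/20$. By solidity, consecutive values of $f$ differ by at most $v$. Choose $k=\lfloor1/(6v)\rfloor$ nonoverlapping intervals of length $3v$ in $[1/2,1]$, and a value $c_j$ of $f$ in the middle third of each. The functions $\phi_j=(1-|f-c_j|/v)_+$ have disjoint supports. Hence $\sum_j\mathcal E_{H[Y]}(\phi_j)\le2$ and $\sum_j\phi_j^2\le4f^2$. Summing (4) over $j$ gives
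$$2+4\sum\mu f^2\ge k/\delta,$$
so $\sum\mu f^2\ge c/(v\delta)$. Since $v^2+cu/(v\delta)\ge c(u/\delta)^{2/3}$, this proves (3).

Consequently,
$$\log\frac{\det(L_Y+4M_Y)}{\det L_Y}=\int_0^4\operatorname{tr}\big[M_Y(L_Y+uM_Y)^{-1}\big]\,du\le C\delta^{2/3}w(\partial S).$$

Let $H'$ equal $2w$ on $\partial S$ and $H$ elsewhere. Then $\tau(H)\le(1+\delta)^2\tau(H')$. The effective conductance in $H'$ between the two roots is at most $2w(\partial S)$. With both roots removed, the Laplacian of $H'$ is bounded as a quadratic form by $(L_S+4M_S)\oplus(L_{S^c}+4M_{S^c})$. Therefore
$$\tau(H)\le8w(\partial S)\,e^{C\delta^{2/3}w(\partial S)}\,\tau(H[S])\,\tau(H[S^c]).$$
The lemma follows because $w(\partial S)\ge1/\delta$. $\blacksquare$

### 6.3 The Interpolation

Take the setting of Theorem 2. Add a vertex $o$ and join it to each agent $i$ with weight $a_i$. Give each pair of distinct agents weight $P_{ij}$, and discard edges of weight zero. Call the resulting weights $w$.

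This graph is $(\kappa/8,\beta)$-cohesive. For $k\ge2$, discard $o$ and use $(k-1)^{2+\beta}\ge k^{2+\beta}/8$. For $k=1$, the new case is $|f_i-f_o|\ge1$. Then either some agent differs from $i$ by at least $1/2$, or all agents differ from $o$ by at least $1/2$. Either way the cost is at least $\kappa/4$. We set $\delta=8/\kappa$.

Orient the edges, with those at $o$ pointing away from it. Let $\nabla_ef$ be the increment of $f$ along $e$. Put $b_e=b_i$ on the edge $oi$, and $b_e=0$ on edges between agents. For nonnegative edge weights $H$, let
$$\Phi(H)=\min_f\sum_eH_e(b_e-\nabla_ef)^2 .$$
This extends the earlier definition, and $\Phi(w)=\Phi(\mathbf P)$. The function $\Phi$ is increasing, concave, and homogeneous of degree one.

Fix $\lambda\in(0,1]$. For a multigraph $G$ on these edges, write $\Phi_\lambda(G)=\Phi(G+\lambda w)$. Let $F^G=b-\nabla f$ be the residual at the minimizer. Normalizing $f(o)=0$ and truncating $f$ to $[0,1]$ shows that $|F^G_e|\le1$. The first-order condition says that $F^G$ is orthogonal to all gradients under the weights $G+\lambda w$.

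For a set $X$ of links of $G$, define
$$g_X=\Phi_\lambda(G)-\Phi_\lambda(G-X),\qquad\Gamma=\sum_{x\in G}g_{x},\qquad\Psi=\sum_ew_e(F^G_e)^2=\frac{\partial\Phi_\lambda(G)}{\partial\lambda}.$$

**Lemma 3.** *Let $F=F^G$, $F'=F^{G-X}$, and $H=G-X+\lambda w$, and write $F'=F+\nabla h$. Then*
$$g_X=\mathcal E_H(h)+\sum_{x\in X}F_x^2, \tag{5}$$
$$g_X\le\frac{2|X|}{\lambda}\sum_{x\in X}F_x^2. \tag{6}$$
*Also $g_X\le|X|$, and if $X=\{x\}$ then $(F'_x)^2\le(1+\delta/\lambda)g_x$.*

**Proof of Lemma 3:** Equation (5) holds because $F'$ is $H$-orthogonal to $\nabla h$. Since $F$ is $(H+X)$-orthogonal to $\nabla h$, we also have $\mathcal E_H(h)=\sum_XF_x\nabla_xh$. Now $(\nabla_xh)^2\le(\delta/\lambda)\mathcal E_H(h)$, so $\mathcal E_H(h)\le(\delta|X|/\lambda)\sum_XF_x^2$. This gives (6). Using the minimizer for $G-X$ in $G$ gives $g_X\le|X|$. The last assertion follows from $F'_x=F_x+\nabla_xh$, the Cauchy–Schwarz inequality, and (5). $\blacksquare$

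Let $G$ be Poisson of intensity $zw$, fix $0<\theta\le1/30$, and write
$$\langle Y\rangle=\mathbb E\big[Ye^{-\theta\Phi_\lambda(G)}\big].$$
The following estimate is the heart of the argument. It is proved in Section 6.4.

**Proposition 2.** *There are $\delta_*,\lambda_*>0$, depending only on $\beta$, such that if $\delta\le\delta_*$, $\lambda\le\lambda_*$, and $1/2\le z\le1$, then*
$$\langle\Psi\rangle\le\lambda^{-1+\beta/6}\langle\Gamma\rangle .$$

**Proof of Theorem 2:** Let $\theta=\varepsilon/30$ and $\Lambda(z,\lambda)=\mathbb E\,e^{-\theta\Phi_\lambda(G)}$. Then $-\partial_\lambda\Lambda=\theta\langle\Psi\rangle$. The Poisson formulas give
$$-\partial_z\Lambda=\frac1z\Big\langle\sum_{x\in G}(e^{\theta g_x}-1)\Big\rangle\ge\frac\theta z\langle\Gamma\rangle .$$
The last two assertions of Lemma 3, with the Mecke formula, give
$$\langle\Psi\rangle\le e^\theta(1+\delta/\lambda)\langle\Gamma\rangle/z .$$

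Put $\lambda_0=\min\{\lambda_*,\,1/4,\,(\beta\varepsilon/48)^{6/\beta}\}$ and $\lambda_1=1-\varepsilon/2$. Taking $C_\beta$ large ensures that $\delta\le\min\{\delta_*,1/64\}$ and $\delta\log(1/\lambda_0)\le\varepsilon/8$. Define
$$M(\lambda)=\begin{cases}e^\theta(1+\delta/\lambda),&\lambda>\lambda_0,\\ \lambda^{-1+\beta/6},&\lambda\le\lambda_0,\end{cases}\qquad z(\lambda)=\int_\lambda^{\lambda_1}M .$$
Then $z(\lambda_0)\ge1/2$, and $z(0)\le e^\theta(1-3\varepsilon/8)+\varepsilon/8\le1$.

Along the curve $(z(\lambda),\lambda)$, the estimates above and Proposition 2 give $-\partial_\lambda\Lambda\le M(\lambda)(-\partial_z\Lambda)$. So $\Lambda(z(\lambda),\lambda)$ is nondecreasing in $\lambda$, and
$$\Lambda(1,\lambda)\le\Lambda(z(\lambda),\lambda)\le\Lambda(0,\lambda_1).$$
Letting $\lambda\to0$ gives, for $G$ of intensity $w$,
$$\mathbb E\,e^{-\theta\Phi(G)}\le e^{-\theta(1-\varepsilon/2)\Phi(\mathbf P)} .$$

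The function $e^{-\theta\Phi}$ is convex. The expectation of a convex function does not increase when a Poisson variable is replaced by a Bernoulli variable, or a constant, with the same mean. Replacing one edge at a time shows that the same bound holds for $\Phi(\mathbf A)$. By Markov's inequality,
$$\mathbb P\big(\Phi(\mathbf A)<\Phi(\mathbf P)-\varepsilon u\big)\le e^{-\theta\varepsilon u/2}=e^{-\varepsilon^2u/60}.$$

Next let $Y$ be the value at $f^{\mathbf P}$ of the objective defining $\Phi(\mathbf A)$. It is a nonnegative constant plus a sum of independent variables in $[0,1]$, and its mean is $\Phi(\mathbf P)\le u$. Bernstein's inequality gives
$$\mathbb P\big(Y>\Phi(\mathbf P)+\varepsilon u\big)\le e^{-\varepsilon^2u/3}.$$
Expanding the quadratic objective around its minimizer gives $Y-\Phi(\mathbf A)\ge\sum_ia_i(f_i^{\mathbf A}-f_i^{\mathbf P})^2$. Both conclusions follow. $\blacksquare$

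### 6.4 Proof of Proposition 2

**Step 1: A sum over cycles.** Contract each component of $G$ to a point in the graph $w$, keeping loops and parallel edges. Call the result $\mathcal G$. Let $\nabla$ be its incidence matrix with one vertex column removed, and write $F=F^G$.

The first-order condition shows that $F$ is $w$-orthogonal to the columns of $\nabla$. The $w$-weighted Gram determinant of the matrix $[\nabla\,|\,F]$ is therefore $\tau(\mathcal G)\Psi$.

Expand this determinant by the Cauchy–Binet formula. A maximal minor vanishes unless its edges form a connected spanning subgraph. Such a subgraph has exactly one cycle $\gamma$, possibly of length one or two. The minor is then $\pm F(\gamma)$, where $F(\gamma)$ is the signed sum of $F$ around $\gamma$. Grouping the subgraphs by their cycle gives
$$\Psi=\sum_{\gamma}\frac{\tau(\mathcal G/\gamma)}{\tau(\mathcal G)}\,F(\gamma)^2\prod_{e\in\gamma}w_e\le\sum_\gamma\delta^{|\gamma|-1}F(\gamma)^2\prod_{e\in\gamma}w_e .$$
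The inequality holds because contracting $\gamma$ takes $|\gamma|-1$ edge contractions, each across a resistance of at most $\delta$.

Apply the Mecke formula, using $g_\gamma\le|\gamma|$, $e^\theta/z\le3$, and $3\delta\le1$. We obtain
$$\langle\Psi\rangle\le3\Big\langle\sum_{\gamma}F^{G-\gamma}(\gamma)^2\Big\rangle. \tag{7}$$
The sum is now over sets $\gamma$ of links of $G$ that form a cycle when the components of $G-\gamma$ are contracted.

**Step 2: Links in series.** Among the links of $G$ that lie on some cycle, call two equivalent if they lie on exactly the same cycles. Each $\gamma$ in (7) lies in a single equivalence class $K$. Indeed, some cycle of $G$ contains $\gamma$, and every cycle contains all of $\gamma$ or none of it.

Apply Lemma 3 with $X=\gamma$. The signed sum of $\nabla h$ around $\gamma$ is a sum of $|\gamma|$ differences of $h$, each between two vertices connected in $G-\gamma$. By Lemma 1 and (5),
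$$|F^{G-\gamma}(\gamma)|\le\sqrt{|\gamma|\,g_\gamma}+|\gamma|\sqrt{\rho\,g_\gamma}\le2|K|\sqrt{\rho\,g_K}.$$
There are at most $2^{|K|}$ choices of $\gamma\subset K$, so
$$\langle\Psi\rangle\le12\rho\,\Big\langle\sum_K8^{|K|}g_K\Big\rangle. \tag{8}$$
Classes with one link contribute at most $8\Gamma$ to the sum.

**Step 3: The cuts belonging to a class.** Let $K=\{x_1,\dots,x_\ell\}$ with $\ell\ge2$, listed in order around a cycle. Deleting $K$ from that cycle leaves $\ell$ arcs. They lie in distinct components $C_1,\dots,C_\ell$ of $G-K$, since otherwise some cycle would contain only part of $K$. Label them so that $x_i$ and $x_{i+1}$ meet $C_i$, with indices modulo $\ell$.

Consider the unions of components of $G-K$ that contain $C_i$ and no other $C_j$. Let $S_i$ minimize $w(\partial S)$ among these, with as few vertices as possible, breaking any ties by a fixed rule. These are isolating cuts in the sense of Dahlhaus et al. (1994). They have three properties.

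*The only links of $G$ on $\partial S_i$ are $x_i$ and $x_{i+1}$.* This holds by construction.

*The sets $S_i$ are disjoint.* For $i\ne j$, the sets $S_i\setminus S_j$ and $S_j\setminus S_i$ are admissible for $i$ and $j$ respectively. Their boundaries have total weight at most $w(\partial S_i)+w(\partial S_j)$. So both are minimizers, and minimality of size gives $S_i\setminus S_j=S_i$.

*Each $S_i$ is solid in $G+w$.* Let $Y$ be $S_i$ or its complement, and split it into nonempty sets $U$ and $Y\setminus U$. If a link of $G$ joins them, we are done. Otherwise, note that the sets $C_j$ contained in $Y$ all lie in one component of $G[Y]$. We may assume that this component is in $Y\setminus U$. Moving $U$ across the cut is then admissible, so minimality gives $w(U,Y\setminus U)\ge w(U,Y^c)$. These two weights sum to $w(\partial U)\ge1/\delta$. Hence the first is at least $1$.

Write
$$W=\sum_iw(\partial S_i),\qquad B=\bigcup_i\partial S_i .$$
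Each edge lies in at most two of the cuts, so $W/2\le w(B)\le W$. Also $G\cap B=K$ and $\ell\le\delta W$. It follows that fixed powers of $W$, constants raised to the power $\ell$, and $(8W/\ell)^\ell$ are all at most $e^{C\sqrt\delta W}$. We use this repeatedly.

Call $K$ *light* if $W\le8\log(1/\lambda)$, and *heavy* otherwise.

**Step 4: Light classes.** Let $F'=F^{G-x_1}$. Put
$$\Psi_K=\sum_i\sum_{e\in\partial S_i}w_eF_e^2,$$
and define $\Psi'_K$ in the same way from $F'$. By (5), $\Psi_K'\le2\Psi_K+4g_{x_1}/\lambda$.

Apply the first-order condition for $G-x_1$ to the indicators of $S_1,\dots,S_{\ell-1}$ in turn. Since $x_1$ is absent, this gives, for each $j\ge2$,
$$|F'_{x_j}|\le\lambda\sum_i\sum_{e\in\partial S_i}w_e|F'_e|\le\lambda\sqrt{W\Psi'_K}.$$
Now use (6) to remove $x_2,\dots,x_\ell$ from $G-x_1$:
$$g_K\le g_{x_1}+2\ell^2W\lambda\Psi'_K\le9W^3\big(g_{x_1}+\lambda\Psi_K\big).$$

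If $K$ is light, Lemma 2 gives $\sigma_{G+w}(S_i)\ge\lambda^{C\sqrt\delta}$. The set $S_i$ determines its class, through the two links that leave it. By (1), each edge therefore lies in at most $\lambda^{-C\sqrt\delta}$ cuts belonging to light classes. Thus $\sum_{K\text{ light}}\Psi_K\le\lambda^{-C\sqrt\delta}\Psi$, and
$$\sum_{K\text{ light}}8^{|K|}g_K\le\lambda^{-C\sqrt\delta}(\Gamma+\lambda\Psi). \tag{9}$$

**Step 5: Heavy classes.** We show that, for small enough $\delta$,
$$\Big\langle\sum_{K\text{ heavy}}8^{|K|}g_K\Big\rangle\le\langle\Gamma\rangle. \tag{10}$$

Fix a family $\mathcal S=\{S_1,\dots,S_\ell\}$, which determines $B$ and $W$. Consider the event that $\mathcal S$ belongs to a heavy class of $G$. That class must be $K=G\cap B$. Add an independent Poisson network $X$ of intensity $zw$ on $B$, and put $G'=G+X$.

Condition on $G$ and on the links of $X$ outside $\partial S_i$. Then $1/\sigma_{G'+w}(S_i)$ is affine in each of the remaining independent link counts. Its expectation is found by replacing those counts with their means, and Lemma 2 applies to the resulting weights. By Jensen's inequality,
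$$\mathbb E\Big[\sum_i\log\frac1{\sigma_{G'+w}(S_i)}\ \Big|\ G\Big]\le C\sqrt\delta\,W .$$
The summands are nonnegative by (1), and $\mathbb E|X|\le W$. Two applications of Markov's inequality show that, with conditional probability at least $1/3$,
$$|X|\le3W\qquad\text{and}\qquad\prod_i\sigma_{G'+w}(S_i)\ge e^{-C\sqrt\delta W}. \tag{11}$$

Suppose that (11) holds. Then $e^{-\theta\Phi_\lambda(G)}\le e^{W/10}e^{-\theta\Phi_\lambda(G')}$. By monotonicity and (6),
$$g_K\le\Phi_\lambda(G')-\Phi_\lambda(G'-X-K)\le\frac{8W}\lambda\sum_{x\in G'\cap B}(F_x^{G'})^2 .$$
Let $n_i$ be the number of links of $G'$ on $\partial S_i$. Then $\sum_in_i\le8W$, so $\prod_in_i\le(8W/\ell)^\ell$. Hence
$$1\le e^{C\sqrt\delta W}\prod_i\frac{\sigma_{G'+w}(S_i)}{n_i}.$$

Insert the event (11), at the cost of a factor $3$, and use these three bounds. Then apply (2), noting that $zw(B)\ge W/4$, and sum over $\mathcal S$. Renaming $G'$ as $G$, we find that the left side of (10) is at most
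$$\Big\langle\sum_{x\in G}(F^G_x)^2\sum_{(\mathcal S,K):\ x\in B}\frac{e^{-W/4+W/10+C\sqrt\delta W}}{\lambda}\prod_i\frac{\sigma_{G+w}(S_i)}{n_i}\Big\rangle .$$
The inner sum is over families with $W>8\log(1/\lambda)$, together with sets $K\subset G$ of links that join their members in a cycle. For small $\delta$ the exponent is at most $-W/8$, so the first fraction is at most $1$.

It remains to sum the products. List the sets in cyclic order, starting from one whose boundary contains $x$. Let $y_i\in K$ be the link from $S_i$ to $S_{i+1}$ in this order, and let $y_0=x$. The sequence $(S_1,y_1,\dots,S_\ell,y_\ell)$ determines $(\mathcal S,K)$, and both $y_{i-1}$ and $y_i$ lie on $\partial S_i$.

Sum over such sequences, starting from the end. Each sum over $y_i$ cancels the factor $1/n_i$. Each sum over $S_i$, given $y_{i-1}$, is at most $2\delta$ by (1). The total is at most $\sum_{\ell\ge2}(2\delta)^\ell\le1$. Since $(F_x^G)^2\le g_x$ by (5), this proves (10).

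**Step 6: Conclusion.** Combining (8), (9), and (10),
$$\langle\Psi\rangle\le C\lambda^{-1+\beta/3-C\sqrt\delta}\big(\langle\Gamma\rangle+\lambda\langle\Psi\rangle\big).$$
Choose $\delta_*$ so that (10) holds and $C\sqrt{\delta_*}\le\beta/12$. Choose $\lambda_*\le1$ so that $C\lambda_*^{\beta/12}\le1/2$. The right side is then at most $\frac12\lambda^{-1+\beta/6}\langle\Gamma\rangle+\frac12\langle\Psi\rangle$. Since $\Psi$ is bounded, the proposition follows. $\blacksquare$

### 6.5 The Representative Agent Theorem

Write $D=D(\mathbf P)$ and $s=s(\mathbf P)$.

**Lemma 4.** *Let $0<\eta<1$ and $E>0$. Suppose that the set $U=\{i:R_{\mathbf X}(1,i)\le r\}$ has $s$-weight at least $1-\eta^2$. Then there is a set of at most $(3/\eta)^{1+rE/\eta^2}$ points of $[0,1]^n$ such that every $f\in[0,1]^n$ with $\mathcal E_{\mathbf X}(f)\le E$ is within $3\eta$ of one of them.*

**Proof of Lemma 4:** The functions on the component of agent $1$ that vanish at agent $1$ form a Hilbert space with squared norm $\mathcal E_{\mathbf X}$. On this space the quadratic form $h\mapsto\|h\mathbf 1_U\|^2$ has trace $\sum_{i\in U}s_iR_{\mathbf X}(1,i)\le r$. So at most $rE/\eta^2$ of its eigenvalues exceed $\eta^2/E$.

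Applying this to $f-f_1\mathbf 1$ shows that $f\mathbf 1_U$ is within $\eta$ of a fixed subspace of dimension $k\le1+rE/\eta^2$. Hence $f$ is within $2\eta$ of that subspace. Cover its unit ball by at most $(3/\eta)^k$ balls of radius $\eta$, and truncate their centers to $[0,1]^n$. $\blacksquare$

**Proof of Theorem 1:** We choose $\eta$ small in terms of $\beta$ and $\varepsilon$, and then $\kappa$ large in terms of $\beta$ and $\eta$. For real $t>0$, let
$$V_t(\mathbf X,b)=\min_f\Big\{\frac tD\mathcal E_{\mathbf X}(f)+\|f-b\|^2\Big\}\in[0,1].$$
The minimizer lies in $[0,1]^n$. This quantity is $t/D$ times $\Phi(\mathbf X)$ for the attachments $a_i=d_i(\mathbf P)/t$.

**Step 1: Revealing a few links.** Form $\mathbf A'$ by keeping each link of $\mathbf A$ independently with probability $\eta^2$. Its expected network is $(\eta^2\kappa,\beta)$-cohesive. Apply Theorem 2 to it with accuracy $1/2$, giving agents $1$ and $i$ attachments $\eta^2\kappa$ and ideal points $0$ and $1$. This yields
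$$\mathbb P\big(R_{\mathbf A'}(1,i)>r\big)\le2e^{-\eta^2\kappa/720},\qquad r=\frac6{\eta^2\kappa}.$$
By Markov's inequality, the hypothesis of Lemma 4 holds for $\mathbf A'$ with probability at least $1-\eta$. It always holds for $\mathbf P$.

**Step 2: A union bound.** For $j\ge0$ let $t_j=2^{-j}D/(\eta\kappa)$. Let $\mathcal N'_j$ and $\mathcal N_j$ be the sets given by Lemma 4 for $\mathbf A'$ and $\mathbf P$, with $E=2D/t_j$. The logarithm of the size of each is at most $13\cdot2^j\eta^{-3}\log(3/\eta)$, which does not involve $\kappa$.

Given $\mathbf A'$, the links of $\mathbf A$ are independent, with probabilities at least $(1-\eta^2)P_{ij}$. So $\mathbf A$ conditionally dominates a network drawn from $(1-\eta^2)\mathbf P$. Also $V_t((1-\eta^2)\mathbf P,b)\ge V_t(\mathbf P,b)-\eta^2$.

Apply Theorem 2 to $(1-\eta^2)\mathbf P$ and to $\mathbf P$, with accuracy $\eta^2$ and $u=D/(\eta t_j)=2^j\kappa$. Each of the inequalities
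$$\begin{aligned}V_{\eta t_j}(\mathbf P,g)&\le V_{\eta t_j}(\mathbf A,g)+2\eta^2&&(g\in\mathcal N'_j),\\ V_{\eta t_j}(\mathbf A,g)&\le V_{\eta t_j}(\mathbf P,g)+2\eta^2&&(g\in\mathcal N_j)\end{aligned} \tag{12}$$
fails with probability at most $2e^{-\eta^42^j\kappa/60}$. For large $\kappa$, the sum over all $j$ and $g$ is at most $\eta$.

Since $d_i(\mathbf P)\ge\kappa$, we have $\mathbb E|d_i(\mathbf A)-d_i(\mathbf P)|\le d_i(\mathbf P)/\sqrt\kappa$. So with probability at least $1-\eta$,
$$\sum_i|d_i(\mathbf A)-d_i(\mathbf P)|\le\eta D. \tag{13}$$
From now on we work on the event, of probability at least $1-3\eta$, on which all these statements hold.

**Step 3: All dates and all beliefs.** Take $t\in(t_j/2,t_j]$ and any $b\in[0,1]^n$. Let $f$ attain $V_t(\mathbf A,b)$. Then $\mathcal E_{\mathbf A'}(f)\le\mathcal E_{\mathbf A}(f)\le D/t$, so some $g\in\mathcal N_j'$ satisfies $\|f-g\|\le3\eta$. Let $f'$ attain $V_{\eta t_j}(\mathbf P,g)$. By (12),
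$$\frac{\eta t_j}D\mathcal E_{\mathbf P}(f')+\|f'-g\|^2\le\frac{\eta t_j}D\mathcal E_{\mathbf A}(f)+11\eta^2 .$$
It follows that
$$\frac tD\mathcal E_{\mathbf P}(f')\le\frac tD\mathcal E_{\mathbf A}(f)+11\eta\qquad\text{and}\qquad\|f'-g\|^2\le13\eta .$$
Using $f'$ as a candidate gives $V_t(\mathbf P,b)\le V_t(\mathbf A,b)+C\sqrt\eta$. The same argument with $\mathcal N_j$ gives the reverse inequality.

For $t>t_0$, note that $V_t(\mathbf X,b)$ increases with $t$ and never exceeds the variance $\operatorname{Var}_s(b)$. The minimizer for $V_{t_0}(\mathbf P,b)$ has $\mathcal E_{\mathbf P}(f)\le\eta\kappa$, so its entries differ by at most $\sqrt\eta$. Hence $V_{t_0}(\mathbf P,b)\ge\operatorname{Var}_s(b)-2\sqrt\eta$. We conclude that
$$|V_t(\mathbf A,b)-V_t(\mathbf P,b)|\le C\sqrt\eta\qquad\text{for all }t>0\text{ and }b\in[0,1]^n. \tag{14}$$

**Step 4: Discounted beliefs.** Let
$$J_t^{\mathbf X}=\big(I+t(I-\mathbf T(\mathbf X))\big)^{-1}.$$
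This is a stochastic matrix, self-adjoint for the weights $d_i(\mathbf X)$. By (13), replacing $s_i$ with $d_i(\mathbf A)/D$ in the definition of $V_t(\mathbf A,b)$ changes it by at most $\eta$. After this replacement, for both $\mathbf X=\mathbf A$ and $\mathbf X=\mathbf P$, the minimum is attained at $J^{\mathbf X}_tb$ and equals
$$\frac1D\sum_id_i(\mathbf X)\,b_i\,(b-J_t^{\mathbf X}b)_i .$$
Polarizing (14), and using (13) again, gives
$$\sum_is_i\big|(J_t^{\mathbf A}b-J_t^{\mathbf P}b)_i\big|\le C\sqrt\eta\qquad\text{for all }t>0\text{ and }b\in[0,1]^n .$$
Now $J_t^{\mathbf A}$ preserves $[0,1]^n$, and $J_t^{\mathbf P}$ is a contraction for the $s$-weighted $\ell^1$ norm. By telescoping, the same bound holds for the $k$-th powers, with an additional factor $k$. So for any fixed polynomial $p$,
$$\big\|p(J_t^{\mathbf A})b-p(J_t^{\mathbf P})b\big\|=o(1). \tag{15}$$
Here and below, $o(1)$ tends to zero with $\eta$, uniformly in $t$, $b$, and $\mathbf P$.

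**Step 5: Beliefs at a given date.** Fix a continuous function $\chi:[-1,1]\to[0,1]$ that vanishes on $[-1,-1+\beta/2]$ and equals $1$ on $[-1+\beta,1]$. By hypothesis, $\chi(\mathbf T(\mathbf P))=I$. Define continuous functions on $[0,1]$ by
$$\varphi_0\Big(\frac1{2-x}\Big)=\chi(x),\qquad\varphi_t\Big(\frac1{1+t(1-x)}\Big)=x^t\chi(x)\quad(t=1,2,\dots)$$
for $x\in[-1,1]$, and by zero at smaller arguments.

As $t\to\infty$, $\varphi_t(y)$ converges uniformly to $e^{1-1/y}$. So there is a finite list of polynomials, depending only on $\beta$ and $\varepsilon$, such that each $\varphi_t$ is uniformly within $\varepsilon/5$ of some member $p_t$ of the list.

Let $\|\cdot\|_{\mathbf A}$ be the seminorm with weights $d_i(\mathbf A)/D$. By (13), it differs from $\|\cdot\|$ by $o(1)$ on vectors with uniformly bounded entries. These include the vectors obtained by applying a listed polynomial of a stochastic matrix to $b$. The spectral theorem and (15) give
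$$\|b-\chi(\mathbf T(\mathbf A))b\|_{\mathbf A}\le\frac\varepsilon5+\|b-p_0(J_1^{\mathbf P})b\|+o(1)\le\frac{2\varepsilon}5+o(1).$$
Therefore, for every $t\ge1$,
$$\|\mathbf T(\mathbf A)^tb-p_t(J_t^{\mathbf A})b\|_{\mathbf A}\le\frac{3\varepsilon}5+o(1),\qquad\|\mathbf T(\mathbf P)^tb-p_t(J_t^{\mathbf P})b\|\le\frac\varepsilon5 .$$
Together with (15), this gives $\Delta(\mathbf A,\mathbf P)\le4\varepsilon/5+o(1)$. Taking $\eta$ small completes the proof. $\blacksquare$

### 6.6 Examples and Consequences

**Proof of Proposition 1:** Suppose that $k+1$ values of $f$ are pairwise at least $1$ apart. For any real $a$, their squared distances from $a$ sum to at least $k^3/12$. Also, at least $k/2$ of them are at distance at least $k/4$ from $a$.

*Case 1.* The variational characterization of the spectral gap gives
$$\mathcal E_{\mathbf P}(f)\ge\gamma\min_a\sum_id_i(\mathbf P)(f_i-a)^2\ge\gamma\min_id_i(\mathbf P)\,k^3/12 .$$

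*Case 2.* Let $\bar f_\ell$ be the mean of $f$ on island $\ell$, let $\ell(i)$ be the island of agent $i$, and let $\bar f$ be the overall mean. Direct computation gives
$$\mathcal E_{\mathbf P}(f)=d\sum_i(f_i-\bar f_{\ell(i)})^2+\frac{m}{m-1}\,d_{\rm out}\sum_\ell(\bar f_\ell-\bar f)^2 .$$
It suffices to show that the two sums total at least $ck^{7/3}$. They total at least $1/4$, so we may assume that $k\ge27$.

Call an island *far* if $|\bar f_\ell-\bar f|\ge k/8$. If there are at least $k^{1/3}$ far islands, the second sum is at least $k^{7/3}/64$. Otherwise, at most $k^{1/3}(k^{2/3}/8+1)\le k/4$ of the separated values lie within $k^{2/3}/16$ of a far island's mean. This leaves at least $k/4$ agents whose values are at least $k/4$ from $\bar f$ and at least $k^{2/3}/16$ from every far mean. Each is at least $k^{2/3}/16$ from her own island's mean. So the first sum is at least $ck^{7/3}$.

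The eigenvalues of $\mathbf T(\mathbf P)$ belong to $\{1,\lambda_2,0\}$.

*Case 3.* Let $\mathcal E_0$ be the cost for the nearest-neighbor torus with unit weights. Adjacent sites $i,i'$ have at least $\frac23(2r+1)^q$ sites $j$ within distance $r$ of both. Average the inequality
$$(f_i-f_{i'})^2\le2(f_i-f_j)^2+2(f_{i'}-f_j)^2$$
over those $j$, and sum over adjacent pairs. This gives $\mathcal E_0(f)\le12q\,\mathcal E_{\mathbf P}(f)/d$.

The discrete Sobolev inequality, a standard consequence of grid isoperimetry (Bollobás and Leader, 1991), states that
$$\mathcal E_0(f)\ge c_q\min_a\Big(\sum_i|f_i-a|^{2q/(q-2)}\Big)^{(q-2)/q}.$$
After adjusting $c_q$, the right side is at least $c_qk^{2+(q-2)/q}\ge c_qk^{7/3}$.

The eigenvalues of $\mathbf T(\mathbf P)$ are products of numbers of the form $\sin((2r+1)x)/((2r+1)\sin x)$. Each factor lies in $[-1/2,1]$, and hence so does each product. $\blacksquare$

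**Proof of Corollary 1:** The squared distance in Definition 1 is the variance of $\mathbf T(\mathbf X)^tb$ under $s(\mathbf X)$. Its values for $\mathbf A$ and $\mathbf P$ differ by at most
$$2\Delta(\mathbf A,\mathbf P)+\sum_i|s_i(\mathbf A)-s_i(\mathbf P)| .$$
By Theorem 1 and the degree estimate behind (13), for large $\kappa$ this is less than $\eta$ with probability at least $1-\eta$. $\blacksquare$

**Proof of Corollary 2:** Sufficiency follows from Proposition 1 and Theorem 1. For $t\ge1$, the largest variance of $\mathbf T(\mathbf P)^tb$ over $b\in[0,1]^n$ is $v_m\lambda_2^{2t}$. So for $\varepsilon<2/9$,
$$\operatorname{CT}(\varepsilon;\mathbf P)=\Big\lfloor\frac{\log(v_m/\varepsilon)}{2\log(1/\lambda_2)}\Big\rfloor+1,$$
and Corollary 1 gives the stated bounds.

For necessity, suppose that $d_{\rm out}\le M$ along a subsequence. Since $p_d\le1/2$, each island has no outgoing link with probability at least $\alpha=4^{-M}$. So with probability at least $\alpha/2$, a fraction at least $\alpha/2$ of the islands have none. Among these, choose a collection containing a fraction between $\min\{\alpha/2,1/3\}$ and $1/2$ of society, and let $b$ be its indicator. Then $\mathbf T(\mathbf A)^tb=b$ for all $t$, while $\mathbf T(\mathbf P)^tb$ converges to a constant. Thus $\Delta(\mathbf A,\mathbf P)$ does not converge to zero in probability. If instead $d\le M$ along a subsequence, the same argument applies with individual agents in place of islands. $\blacksquare$
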